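# Approximate Collision Prediction along Whole Local Paths in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract** Instance-based motion planners predict whether a configuration is in collision from its distances to previously checked samples. The expensive query, however, concerns a whole local path, and the samples nearest to the path do not determine its answer. We show how to compute the largest prediction along a path, and the predicted first time of contact, in sublinear time. We assume that the $n$ samples lie in the unit ball of Euclidean $\mathbb R^d$ and that local paths are polynomial curves of fixed degree in that ball. Each distance may have relative error $\varepsilon$ and additive error $O(\eta)$.

For an arbitrary distance-based prediction rule, we obtain polylogarithmic query time with space $n^{O(1/\varepsilon^2)}$. For weighted $k$-nearest-neighbor votes and any fixed $0<a\le1$, we obtain a fully dynamic structure with space $n^{1+a}$, update time $n^a$ and query time $n^{1-\Omega(a\varepsilon^2)}$. Here the error in a distance may also be $\varepsilon$ times the $k$-th neighbor distance. The bounds are for the real RAM and omit factors polynomial in $d$, $\log n$, $1/\varepsilon$ and $\log(1/\eta)$. With high probability, all queries are answered correctly, even if they are chosen adaptively.

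Both results rest on a structure theorem: the distance functions of a dataset have only polynomially many essentially different restrictions to flats of fixed dimension, and the right one can be found by hashing. The exponent $O(1/\varepsilon^2)$ in this count is optimal.

## 1 Introduction

Sample-based planners spend much of their time deciding whether local paths are collision-free. Pan, Chitta and Manocha [20] proposed to store the outcome of every collision query and to predict new outcomes from the stored ones. For a single configuration, they take a weighted vote among its $k$ nearest neighbors ($k$-NN). For a local path, they estimate a collision probability and a first time of contact from the $k$ samples nearest to the line through the path. They use hashing to keep the cost sublinear as the dataset grows.

The second step is a substitute for what the planner needs. A path should be predicted to collide when the classifier predicts a collision *somewhere along it*. Different points of the path have different neighbors, and all $n$ samples can be relevant to one segment. For fixed $k$, the $k$ samples nearest to a line miss a thick obstacle with constant probability, however large the dataset is (Remark 1).

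Evaluating the classifier along the whole path is harder than finding a sample near it. Discretizing the path can require $n$ or more point queries. The problem also includes deciding whether *every* point of a segment is close to *some* sample. The answer to that question cannot be assembled from the answers for separate parts of the dataset. We know of no earlier method with sublinear worst-case query time for this problem in high dimensions.

**Main Results:** We work with Euclidean distances in a bounded domain, known up to relative error $\varepsilon$ and resolution $\eta$. Local paths are polynomial curves of fixed degree, which includes segments and cubic spline pieces. Omitting factors polynomial in $d$, $\log n$, $1/\varepsilon$ and $\log(1/\eta)$, we prove the following.

- For fixed $q$, there is a list of $n^{O(1/\varepsilon^2)}$ *slices*. For every $q$-dimensional flat meeting the domain, one slice gives the distance from every point of the flat to every sample, and it can be found in polylogarithmic time (Theorem 1). No such list can have an exponent of smaller order (Theorem 2).
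- For any prediction rule that is a function of the distances to the samples, the largest prediction along a path and the first time of contact can be computed in polylogarithmic time with space $n^{O(1/\varepsilon^2)}$ (Theorem 3). These bounds have the same form as the classical ones for a single approximate nearest neighbor query [12, 15].
- For $k$-NN rules, the same queries can be answered in sublinear time with space $n^{1+a}$, while samples are inserted and deleted in time $n^a$ (Theorem 4). Distances smaller than the $k$-th neighbor distance are then accurate only to $\varepsilon$ times that distance.

The data structures make no assumption about the obstacles or the sampling scheme. Queries are deterministic, so a planner may choose them in response to earlier answers.

Section 2 reviews earlier work, and Section 3 defines the queries. We construct the slices in Section 4 and use them to answer path queries in Section 5. Section 6 gives two consequences for planners.

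## 2 Related Work

We summarize earlier work on reusing collision queries and on proximity search, and credit the techniques that we use.

### 2.1 Reusing Collision Queries

Burns and Brock [5] guide a planner with a predictive model built from earlier samples. Pan et al. [20] use $k$-NN votes computed by locality-sensitive hashing, and Das and Yip [9] use a kernel classifier. Bialkowski et al. [4] store clearance balls around free samples and skip the checks that these balls certify. We take the predictor as given and study the cost of applying it to a whole path.

### 2.2 Proximity Search with Lines and Flats

Andoni et al. [2] find an approximately nearest sample to a query line in time $d^3n^{1/2+t}$, with space $d^2n^{O(1/\varepsilon^2+1/t^2)}$. Mulzer et al. [18] treat $q$-flats, with a query exponent above $q/(q+1)$. Xie et al. [24] give a recent treatment of line queries. Magen [16] and Mahabadi [17] study the reverse problem, with point queries and stored flats or lines. All of these return objects near the query. Unlike ours, the bounds in [2, 18] need no resolution parameter.

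Tao et al. [22] use R-trees to list the nearest neighbors of all points of a segment, an output that can have linear size. Har-Peled and Kumar [10] observe that proximity search becomes low-dimensional when all queries lie in one flat known in advance. Theorem 1 gives such a reduction for a flat that arrives with the query. For single query points, $k$-th neighbor distances and range counts are treated in [11, 13].

Approximation appears to be unavoidable even for points. Under the Strong Exponential Time Hypothesis, polynomial preprocessing cannot give query time $n^{1-c}$ for a constant $c>0$ independent of $\varepsilon$ [21].

### 2.3 Techniques

Tables indexed by short sketches of the query go back to [12, 15], and [15] uses many sketches to cover all queries. Saving a factor $\log(1/\varepsilon)$ by randomized rounding follows Alon and Klartag [1]. Selecting an estimate that agrees with a majority follows Nemirovsky and Yudin [19].

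Maximum-determinant bases are the barycentric spanners of [3], and an unweighted version is used for flats in [18]. Descending through scales is familiar from navigating nets [14], and the shifted grids are from Chan [6]. Our contribution is to maintain, through the scales, a coordinate system on the query flat in which a short sketch determines all distances at once.

## 3 Overview

This section defines path queries and states the two standard results that we need.

### 3.1 Notations and Symbols

The dataset $P$ consists of $n\ge2$ samples in the closed Euclidean unit ball $B\subset\mathbb R^d$. Each sample $p$ has a label $y_p$, equal to 1 if it is in collision and 0 if it is free. A *local path* is a polynomial map $\gamma:[0,1]\to B$ of degree at most $q\le d$. It lies in a *$q$-flat*, that is, an affine subspace of dimension $q$.

Fix an accuracy $0<\varepsilon\le1/2$ and a resolution $\eta=2^{-L}$, where $L\ge1$ is an integer. Define

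$$\delta_r(x,p)=\sqrt{|x-p|^2+r^2},\qquad \delta=\delta_\eta .$$

Then $|x-p|\le\delta(x,p)\le|x-p|+\eta$, and $\delta$ is 1-Lipschitz in $x$. Let $\rho(x)$ be the $k$-th smallest of the numbers $\delta(x,p)$, $p\in P$. We write $u\approx_\varepsilon v$ if $e^{-\varepsilon}v\le u\le e^{\varepsilon}v$.

We use the real RAM with rounding, random reals and exact roots of bounded-degree polynomials. The allowed failure probability is $\beta$. The notation $\tilde O$ hides factors polynomial in $d$, $L$, $\log n$, $1/\varepsilon$ and $\log(1/\beta)$. Hidden constants are absolute in Section 4 and may depend on $q$ afterwards.

### 3.2 Prediction Rules and Path Queries

A *rule* is any function $f$ that maps a vector of distances $D=(D_p)_{p\in P}$ to $\mathbb R\cup\{-\infty\}$. A *$k$-NN rule* depends only on the labels and distances of the set $S$ of $k$ samples with smallest $D_p$. Ties are broken in favor of label 1. An example is the vote used in [20]:

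$$f(D)=\frac{\sum_{p\in S}y_p\,e^{-\kappa D_p}}{\sum_{p\in S}e^{-\kappa D_p}}.\tag{1}$$

A *histogram* lists the number of samples having each label and distance. We assume that a $k$-NN rule can be evaluated from a histogram in time polynomial in its number of entries, as (1) can.

**Definition 1.** An *$\varepsilon$-prediction* at $x$ is a value $f(D)$, where

$$|D_p-\delta(x,p)|\le\varepsilon\,\delta(x,p)\quad\text{for all }p\in P.$$

For a $k$-NN rule, a *weak* $\varepsilon$-prediction allows the right side to be $\varepsilon\max\{\delta(x,p),\rho(x)\}$. The two notions coincide for $k=1$.

**Definition 2.** A *path query* consists of a local path $\gamma$ and a threshold $\tau$. A correct answer is a pair

$$\max_{t}\phi(t),\qquad \inf\{t:\phi(t)\ge\tau\},$$

for some step function $\phi$ on $[0,1]$ such that $\phi(t)$ is an $\varepsilon$-prediction at $\gamma(t)$ for every $t$. The second number is the *first time of contact*, with $\inf\emptyset=\infty$.

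*Remark 1.* Draw samples uniformly from a cube, and let the path cross the cube parallel to the first axis. Let the obstacle be a slab, perpendicular to that axis, that fills half of the cube. The distance of a sample to the path is independent of its first coordinate. So for every $n$, the $k$ samples nearest to the path all miss the slab with probability $2^{-k}$. They then look exactly as they would with no obstacle. The convergence stated for line queries in [20, Theorem 5] therefore cannot hold with $k$ fixed.

### 3.3 Random Projection and Point Location

**Fact 1** (see [23]). *Let $\Pi$ be an $m\times d$ matrix with independent $N(0,1/m)$ entries, and let $W$ be a subspace of dimension $j$. Let $0<\alpha,\pi<1$ and $m\ge c(j+\log(1/\pi))/\alpha^2$, for a suitable absolute constant $c$. With probability at least $1-\pi$, every $y\in W$ satisfies $\big||\Pi y|^2-|y|^2\big|\le\alpha|y|^2$.*

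**Fact 2** ([7, 8]). *Consider $s$ polynomials of bounded degree in $(\theta,t)\in\mathbb R^j\times\mathbb R$, with $j$ fixed. In time $s^{O(1)}$ one can partition $\mathbb R^j$ into $s^{O(1)}$ regions, so that the region containing a given $\theta$ can be found in time $O(\log s)$. Over each region, the distinct real roots in $t$ of the polynomials that do not vanish identically form continuous functions $t_1(\theta)<t_2(\theta)<\cdots$. Each is a specified root of a specified polynomial. Every polynomial has a known constant sign on each graph and on each band between consecutive graphs.*

## 4 Approximating All Distances on a Query Flat

In this section we replace a query flat by one member of a precomputed list. Let

$$\Lambda=\Big\{\lambda\in\mathbb R^{q+1}:\sum_j\lambda_j=1\Big\}.$$

A *basis* of a $q$-flat $F$ is a list of affinely independent points $x_0,\dots,x_q\in F$. It parametrizes $F$ by $x(\lambda)=\sum_j\lambda_jx_j$.

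**Definition 3.** A *slice* is a tuple $Q=(Q_p)_{p\in P}$ of polynomials of degree at most two on $\Lambda$. It *fits* a basis at scale $r$ if

$$Q_p(\lambda)\approx_\varepsilon\delta_r(x(\lambda),p)^2\quad\text{for all }\lambda\in\Lambda,\ p\in P.$$

An *atlas* is a set of slices such that every $q$-flat meeting $B$ has a basis that one of them fits at scale $\eta$.

**Theorem 1.** *For every $q\ge0$, a list of slices and a search structure can be built in time and space*

$$\tilde O\Big((L+4)^{q+1}\,(2^qn)^{O((q+1)\log(q+2)/\varepsilon^2)}\Big).\tag{2}$$

*With probability at least $1-\beta$, the following holds for all $q$-flats $F$ meeting $B$. Given $F$, a deterministic search returns, in time $\tilde O(1)$, a basis of $F$ and a pointer to a slice that fits it at scale $\eta$.*

A slice has $n$ entries, so the search cannot read it. We use the pointer to look up answers computed in advance.

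### 4.1 Frames

An arbitrary basis cannot be rounded coarsely, because the flat may pass very close to a sample that is far from all basis points. We need a basis whose rounding errors are small, everywhere on the flat, compared with the local distance to $P$.

**Definition 4.** Let $C=24(q+1)^2$. A *frame* of $F$ at scale $r$ consists of a basis $x_0,\dots,x_q$, samples $p_0,\dots,p_q$, and powers of two $s_0,\dots,s_q\in[\eta,8]$. We require $|x_j-p_j|\le s_j$ for every $j$, and

$$\sum_j|\lambda_j|s_j\le C\,\delta_r(x(\lambda),p)\quad\text{for all }\lambda\in\Lambda,\ p\in P.\tag{3}$$

A frame at scale 1 is easy to find. Take $x_0\in F\cap B$ and $x_j=x_0+u_j$, where $u_1,\dots,u_q$ are orthonormal directions in $F$. Choose any samples $p_j$, and set $s_j=4$. For $x=x_0+\sum_jt_ju_j$ we have $|t|\le|x-p|+2\le3\delta_1(x,p)$. The left side of (3) is thus at most

$$4(1+2\sqrt q\,|t|)\le4(1+6\sqrt q)\,\delta_1(x,p)\le C\,\delta_1(x,p).$$

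### 4.2 From a Frame to a Slice

There are only polynomially many choices for the $p_j$ and $s_j$. The remaining data are the offsets $(x_j-p_j)/s_j\in B$. Condition (3) ensures that a short hash code of these offsets is enough.

**Lemma 1.** *Within the bound (2), one can build a list of slices and a search structure for each $r\in\{1,1/2,\dots,\eta\}$. With probability at least $1-\beta$, the following holds for all these $r$ and all frames at scale $r$. A deterministic search returns, in time $\tilde O(1)$, a pointer to a slice that fits the basis of the frame at scale $r$.*

Appendix 1 contains the proof.

### 4.3 From a Slice to a Finer Frame

The next lemma shows that a slice knows enough about the flat to choose a frame at the next scale. The new frame has the same constant $C$, so errors do not accumulate.

**Lemma 2.** *From a slice $Q$ alone, one can compute points $b_j\in\Lambda$, samples $p'_j$ and numbers $s'_j$, for $0\le j\le q$, with the following property. Suppose $Q$ fits a basis of a flat $F$ meeting $B$, at a scale $r\in[2\eta,1]$. Then the triples $(x(b_j),p'_j,s'_j)$ form a frame of $F$ at scale $r/2$. The computation takes time $\tilde O((n(q+1))^{q+1})$.*

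*Proof.* We may assume that $Q$ fits such a basis. If one of the steps below is impossible, then it does not, and the output is arbitrary. Since $e^\varepsilon\le2$, we have

$$\tfrac12\,\delta_r(x(\lambda),p)^2\le Q_p(\lambda)\le2\,\delta_r(x(\lambda),p)^2 .$$

The map $x(\cdot)$ is injective, so the quadratic part of $Q_p$ is positive definite. Let $c_{p,0}$ be the minimizer of $Q_p$ and $h_p^2$ its minimum. As $F$ meets $B$, we have $r^2/2\le h_p^2\le10$. Choose directions $w_{p,1},\dots,w_{p,q}$ parallel to $\Lambda$ such that

$$Q_p\Big(c_{p,0}+\sum_l t_lw_{p,l}\Big)=h_p^2+|t|^2 .$$

The *candidates* of $p$ are $c_{p,0}$ and the points $c_{p,l}=c_{p,0}+h_pw_{p,l}$. Their *size* $s(p)$ is the power of two in $[2h_p,4h_p)$, and it lies in $[\eta,8]$. Every candidate $c$ of $p$ has $Q_p(c)\le2h_p^2$. Hence $|x(c)-p|\le2h_p\le s(p)$.

Among all $n(q+1)$ candidates, choose $b_0,\dots,b_q$, with samples $p'_j$ and sizes $s'_j$, to maximize

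$$\big|\det(b_0/s'_0,\dots,b_q/s'_q)\big|.$$

The maximum is positive, because the candidates of any one sample are linearly independent in $\mathbb R^{q+1}$. So the points $x(b_j)$ form a basis of $F$. By Cramer's rule, each vector $c_{p,l}/s(p)$ is a combination of the vectors $b_j/s'_j$ with coefficients in $[-1,1]$.

It remains to prove (3). Fix $p\in P$ and $\lambda=c_{p,0}+\sum_lt_lw_{p,l}$. Then $\lambda=\sum_{l\ge0}\mu_lc_{p,l}$, where $\mu_l=t_l/h_p$ for $l\ge1$ and $\mu_0=1-\sum_{l\ge1}\mu_l$. By the Cauchy–Schwarz inequality and $\delta_r\le2\delta_{r/2}$,

$$\begin{aligned}\sum_l|\mu_l|\,s(p)&\le4\big(h_p+2\sqrt q\,|t|\big)\\&\le4\sqrt{4q+1}\,\sqrt{Q_p(\lambda)}\\&\le23\sqrt{q+1}\;\delta_{r/2}(x(\lambda),p).\end{aligned}$$

Write $\lambda=\sum_j\lambda'_jb_j$. The $\lambda'_j$ sum to one and are the coordinates of $x(\lambda)$ in the new basis. Expanding each $c_{p,l}/s(p)$ gives $|\lambda'_j|s'_j\le\sum_l|\mu_l|s(p)$ for every $j$. Summing over $j$ proves (3) at scale $r/2$. □

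**Algorithm 1:** locate-slice($F$)

```
begin
    frame ← the frame of F at scale 1 from Section 4.1
    for r = 1, 1/2, ..., η do
        Q ← the slice returned for frame at scale r     (Lemma 1)
        if r = η then return (basis of frame, Q)
        read the triples (b_j, p'_j, s'_j) stored with Q
        frame ← (x(b_j), p'_j, s'_j), j = 0, ..., q     (Lemma 2)
end
```

*Proof of Theorem 1.* Build the structures of Lemma 1, and store the output of Lemma 2 with every slice. Since $n(q+1)\le2^qn$, this stays within (2). By induction, each iteration of Algorithm 1 starts with a frame at the current scale. There are $L+1$ iterations, and each takes time $\tilde O(1)$. □

### 4.4 A Lower Bound on the Size of an Atlas

**Theorem 2.** *Let $\varepsilon\le1/4$, $\eta\le\varepsilon/2$ and $n\ge(q+1)^2/\varepsilon^4$. There is a set of $n$ samples in dimension at most $n+q+1$ for which every atlas has at least $n^{(q+1)/(64\varepsilon^2)}$ slices.*

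Appendix 2 contains the proof. The exponent of $n$ in Theorem 1 is thus optimal up to a factor $O(\log(q+2))$. This is a lower bound for atlases. It does not apply to arbitrary data structures for path queries.

## 5 Answering Path Queries

From now on $q\ge1$ is fixed. We first treat arbitrary rules, and then reduce the space for $k$-NN rules.

### 5.1 Arbitrary Rules

**Theorem 3.** *For every rule $f$, a structure can be built using $\tilde O(n^{O(1/\varepsilon^2)})$ time, space and evaluations of $f$. With probability at least $1-\beta$, it answers all path queries correctly, each in time $\tilde O(1)$. If $q=1$, it also returns $\int_0^1\phi(t)\,dt$ for the same step function $\phi$.*

*Proof.* Apply Theorem 1 with accuracy $\varepsilon/2$. Take the $O(L/\varepsilon)$ levels $a_i=(\eta/2)e^{i\varepsilon/4}$, $i\ge0$, that are at most 3. For a slice $Q$, let $D_p(\lambda)$ be the largest level whose square is at most $Q_p(\lambda)$, or $a_0$ if there is none.

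Suppose that $Q$ fits a basis at scale $\eta$ and that $x(\lambda)\in B$. Then $\eta\le\delta(x(\lambda),p)\le\sqrt5$, so $\sqrt{Q_p(\lambda)}\in[\eta/2,3]$. It follows that

$$D_p(\lambda)\approx_{\varepsilon/2}\delta(x(\lambda),p).\tag{4}$$

Hence $f(D(\lambda))$ is an $\varepsilon$-prediction at $x(\lambda)$.

A curve $\lambda_\theta(t)$ of degree at most $q$ in $\Lambda$ is given by a coefficient vector $\theta\in\mathbb R^{q(q+1)}$. For each slice, apply Fact 2 to $t$, $t-1$ and the $O(nL/\varepsilon)$ polynomials $Q_p(\lambda_\theta(t))-a_i^2$. Their signs determine $D(\lambda_\theta(t))$. Over each region, $f(D(\lambda_\theta(t)))$ therefore runs through a fixed sequence of values as $t$ goes from 0 to 1. Store the prefix maxima of this sequence, together with the root at which each value begins.

Given $\gamma$, choose a $q$-flat containing it and run Algorithm 1. Express $\gamma$ in the returned basis to obtain $\theta$, and locate the region of $\theta$. Set $\phi(t)=f(D(\lambda_\theta(t)))$. The last prefix maximum is $\max\phi$. Binary search finds the first value that is at least $\tau$, and evaluating its stored root gives the first time of contact.

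If $q=1$, then $f(D(\lambda))$ is a step function on the line $\Lambda$, and $\lambda_\theta$ is affine in $t$. Sorted breakpoints with prefix integrals give the integral by two binary searches. □

### 5.2 A Dynamic Structure for $k$-NN Rules

To save space, we would like to apply Theorem 3 to small parts of the dataset. An arbitrary partition does not work, because a prediction needs all the neighbors of a point. We instead use overlapping cells, each of which can recognize when it contains those neighbors.

**Theorem 4.** *Let $f$ be a $k$-NN rule and $g\ge2$ an integer. There is a structure with the following bounds, where $n$ is the current number of samples:*

- *space $\tilde O(n\,g^{O(1/\varepsilon^2)})$;*
- *time $\tilde O(g^{O(1/\varepsilon^2)})$ for an insertion or a deletion;*
- *time $\tilde O(1+n/g)$ for a path query with weak $\varepsilon$-predictions, whenever $n\ge k$.*

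*Over any $u$ updates starting from the empty set, all answers are correct with probability at least $1-u\beta$. Updates and queries may be chosen adaptively.*

For fixed $\varepsilon$ and $0<a\le1$, and datasets of size up to $n$, take $g=\lceil n^{ca\varepsilon^2}\rceil$ with a small constant $c>0$. This gives the bounds stated in the abstract.

*Proof.* Put $\varepsilon'=\varepsilon/20$.

*Cells.* For each $r\in\{\eta,2\eta,\dots,4\}$, take $d+1$ grids of half-open cubes with side $20r(d+1)$. The $i$-th grid is shifted by $20ri$ in every coordinate, for $0\le i\le d$. A *cell* $c$ is a cube that contains a sample, together with its scale $r$. Let $N(c)$ be the set of samples in $c$. The *core* of $c$ consists of those at distance more than $8r$ from its boundary. The total size of all cells is

$$T=\sum_c|N(c)|=(d+1)(L+3)\,n.$$

In each coordinate, the boundaries of the $d+1$ grids are $20r$ apart. One coordinate of a sample can therefore be within $8r$ of a boundary in at most one grid. So at every scale, each sample belongs to the core of some cell.

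Call $c$ *active* for a distance vector $D$ if three conditions hold:

- $|N(c)|\ge k$;
- the $k$-th smallest $D_p$ over $N(c)$ lies in $[r/4,2r]$;
- some core sample has $D_p\le2r$.

Let $f_c(D)$ be the value of the rule on $N(c)$ if $c$ is active, and $-\infty$ otherwise. Call $D$ *accurate* for $c$ at $x$ if

$$|D_p-\delta(x,p)|\le\varepsilon'\max\{\delta(x,p),r\}\quad\text{for all }p\in N(c).$$

We need two properties.

(i) *If $D$ is accurate for $c$ at $x$ and $c$ is active, then $f_c(D)$ is a weak $\varepsilon$-prediction at $x$.*

By accuracy, $D_p\le2r$ implies $\delta(x,p)\le3r$. Thus $\rho(x)\le3r$, and some core sample is within $3r$ of $x$. Every sample outside $c$ is then more than $5r$ from $x$. Also $\rho(x)\ge r/5$, since otherwise $k$ samples of $N(c)$ would have $D_p<r/4$. Extend $D$ by the exact values $\delta(x,p)$ outside $c$. These exceed $5r$, so they do not change the value of the rule. Every error is at most $5\varepsilon'\max\{\delta(x,p),\rho(x)\}$, which proves (i).

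(ii) *Every $x\in B$ lies in a cell that is active for all $D$ accurate at $x$.*

Choose $r$ with $r/2<\rho(x)\le r$. Take a cell at that scale whose core contains the sample nearest to $x$. This cell contains $x$ and all samples with $\delta(x,p)\le r$. There are at least $k$ such samples, they include the nearest one, and each has $D_p\le2r$. Fewer than $k$ samples have $\delta(x,p)\le r/2$, and all other samples of the cell have $D_p\ge r/4$. This proves (ii).

*Small cells.* Pack the cells with $|N(c)|\le g$ into bins of total size at most $2g$, so that all bins but one have total size at least $g$. For each bin, build the structure of Theorem 3 on its samples, with accuracy $\varepsilon'$ and the rule $\max_cf_c$ over its cells. There are at most $1+T/g$ bins. Each answers a path query in time $\tilde O(1)$.

*Large cells.* Split every remaining $N(c)$ into groups of size $g$, with at most one smaller group. There are at most $2T/g$ groups in total. For each group, apply Theorem 1 to 0-flats with accuracy $\varepsilon'/4$, and round as in (4). For any query point in $B$, this gives distances with relative error at most $\varepsilon'/2$. With each slice, store its histogram by label, core membership and rounded distance. The histogram has $O(L/\varepsilon)$ entries. Adding the histograms of the groups of $c$ lets us evaluate $f_c$ at one point.

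Let $R=O(d^{3/2}r)$ be the radius of the ball circumscribing $c$. The times at which $\gamma$ is in this ball form at most $q+1$ intervals. On such an interval $I$, Markov's inequality for polynomials, applied in every direction, gives $|\gamma'|\le2q^2R/|I|$. We can therefore cut these intervals into $O(d^{3/2}/\varepsilon)$ pieces whose images have diameter at most $\varepsilon'r/4$.

Evaluate $f_c$ at one point of each piece. Since $\delta$ is 1-Lipschitz, the distance vector used is accurate throughout the piece. This defines a step function for $c$, which we set to $-\infty$ outside the ball. The cost is $\tilde O(1)$ per group.

*Queries.* Let $\phi$ be the pointwise maximum of the step functions of all bins and all large cells. By (i) and (ii), $\phi(t)$ is a weak $\varepsilon$-prediction at $\gamma(t)$ for every $t$. Its maximum is the largest of the individual maxima. Its first time of contact is the earliest of the individual times. The total cost is $\tilde O(1+T/g)$.

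*Updates.* Keep the cells in a dictionary. An update changes $(d+1)(L+3)$ of them.

For a small cell, collect the cell, its old bin if any, and the underfull bin. Repack their contents greedily, closing a bin when its size reaches $g$. For a large cell, an insertion goes into the last group or opens a new one, and a deletion is filled from the last group. A cell that changes type has at most $g+1$ samples. In every case we rebuild $O(1)$ structures per cell, each on at most $2g$ samples. This gives the update and space bounds.

Each rebuild uses fresh randomness and has failure probability $\beta/O(dL)$, whatever the earlier history. A successful rebuild is correct for all queries. A union bound over the rebuilds completes the proof. □

## 6 Consequences for Sample-based Planners

We now relate the answers to the true obstacles. The first result gives the convergence that Remark 1 rules out for the samples nearest to a line.

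**Corollary 1.** *Suppose the labels are correct, $\varepsilon\le1/4$ and $0<\tau\le1$. Let $f$ be a $k$-NN rule that returns the common label when its $k$ labels agree, as (1) does. Suppose $\rho\le\Delta/2$ along $\gamma$. Define*

$$\begin{aligned}t_-&=\inf\{t:\gamma(t)\text{ is at distance less than }\Delta\text{ from an in-collision configuration}\},\\t_+&=\inf\{t:\gamma(t)\text{ is at distance at least }\Delta\text{ from all free configurations}\}.\end{aligned}$$

*Then a correct answer from Theorem 3 or Theorem 4 reports a first time of contact in $[t_-,t_+]$. In particular, it accepts a path of clearance $\Delta$ and rejects a path that penetrates an obstacle to depth $\Delta$.*

*Proof.* At any point $x$ of the path, the $k$ nearest samples have $D_p\le5\Delta/8$. Samples with $\delta(x,p)\ge\Delta$ have $D_p\ge3\Delta/4$. All $k$ voters are therefore at distance less than $\Delta$ from $x$. So $\phi(t)=0$ for $t<t_-$, and $\phi(t)=1$ at every time in the set defining $t_+$. □

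Suppose the samples are independent draws from a distribution whose support is the whole compact configuration space. Let $k/n\to0$ and $\eta\le\Delta/4$. Then, almost surely, the hypothesis on $\rho$ eventually holds for all paths in that space at once. To see this, cover the space by finitely many balls of radius $\Delta/8$ centered in it. Each eventually contains $k$ samples. The number of samples needed may be exponential in $d$.

The second result needs no sampling assumption. It allows the planner to omit exact checks on free paths.

**Corollary 2.** *Suppose the open ball of radius $R_p$ around each sample $p$ is known to be free. With the bounds and success probability of Theorem 3, one can test local paths so that every accepted path is collision-free. A path is accepted whenever it is covered by the open balls of radii $(1-2\varepsilon)R_p-\eta$.*

*Proof.* Let $f(D)=0$ if $D_p<(1-\varepsilon)R_p$ for some $p$, and let $f(D)=1$ otherwise. Accept when $\max\phi=0$. The inequality $D_p<(1-\varepsilon)R_p$ implies $|x-p|<R_p$. It holds whenever $|x-p|+\eta<(1-2\varepsilon)R_p$. □

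## 7 Conclusion and Future Work

We have shown that, in a bounded Euclidean space, an instance-based collision predictor can be evaluated approximately along an entire polynomial path in sublinear time. Polynomial space gives polylogarithmic query time for every distance-based rule. For $k$-NN rules, space $n^{1+a}$ already gives sublinear queries, and the dataset may change between them.

These results are asymptotic. The constants in the exponents are large, and we have not implemented the structures. It remains open whether space $n^{1+o(1)}$ allows a polynomial saving in query time, and whether the dependence on $\log(1/\eta)$ can be removed for scale-invariant rules. It would also be useful to treat the non-Euclidean metrics of articulated robots directly.

## Appendix

### 1 Proof of Lemma 1

For a sufficiently large absolute constant $c$, set

$$\alpha=\frac{\varepsilon}{120},\qquad m=\Big\lceil\frac{c(q+\log n)}{\alpha^2}\Big\rceil,\qquad w=\frac1{C\sqrt m}.$$

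*The hash function.* Draw $\Pi$ as in Fact 1, and draw independent uniform vectors $\xi_0,\dots,\xi_q\in[0,1)^m$. For $V=(v_0,\dots,v_q)\in B^{q+1}$, put

$$z_j=w\big\lfloor\Pi v_j/w+\xi_j\big\rfloor,\qquad e_j=z_j-\Pi v_j,$$

with the floor taken in each coordinate. Given $\Pi$, the coordinates of $e_j$ are independent and have mean zero. Each is confined to an interval of length $w$ that contains zero. In particular, $|e_j|\le1/C$.

Let $G_{ij}$ be $\langle e_i,e_j\rangle$ rounded to the nearest multiple of $\alpha/C^2$. The *code* of $V$ is $(z_0,\dots,z_q,G)$. If some $|z_j|>2$, the function returns no code.

A volume comparison shows that $w\mathbb Z^m$ has at most $(11C)^m$ points of norm at most 2. The number of codes is therefore at most

$$Z=(11C)^{m(q+1)}(2/\alpha+3)^{(q+1)^2}=(2^qn)^{O((q+1)\log(q+2)/\varepsilon^2)}.$$

*Decoding.* Fix $\sigma=(p_0,\dots,p_q,s_0,\dots,s_q)$. There are at most $(n(L+4))^{q+1}$ choices. From $\sigma$, $\Pi$ and a code, define

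$$E_p(\lambda)=\Big|\Pi\Big(\sum_j\lambda_jp_j-p\Big)+\sum_j\lambda_js_jz_j\Big|^2-\sum_{i,j}\lambda_i\lambda_js_is_jG_{ij}.$$

For the analysis, put

$$Y_p(\lambda)=\sum_j\lambda_j(p_j+s_jv_j-p),\qquad M(\lambda)=\frac1C\sum_j|\lambda_j|s_j .$$

Call the hash function *good* for $(\sigma,V)$ if it returns a code and

$$\big|E_p(\lambda)-|Y_p(\lambda)|^2\big|\le3\alpha\big(|Y_p(\lambda)|^2+M(\lambda)^2\big)\quad\text{for all }p,\lambda.\tag{5}$$

We show that this has probability at least $3/4$ for every fixed $(\sigma,V)$.

The vectors $Y_p(\lambda)$ lie in a subspace $W_p$ of dimension at most $q+1$. By Fact 1, with probability at least $7/8$, $\Pi$ preserves squared norms to within $1\pm\alpha$ on all the $W_p$ and all the $v_j$. Condition on such a $\Pi$. Then $|z_j|\le\sqrt2+1/C\le2$, so a code is returned.

For a unit vector $u$, Hoeffding's inequality gives

$$\mathbb P\big[|\langle u,e_j\rangle|>\alpha/(2C)\big]\le2e^{-\alpha^2m/2}.$$

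The unit sphere of $\Pi W_p$ has a $1/2$-net of size at most $5^{q+1}$. Take a union bound over these nets and over $j$. With probability at least $7/8$, the orthogonal projection of every $e_j$ onto every $\Pi W_p$ has norm at most $\alpha/C$.

Write $Y=Y_p(\lambda)$, $M=M(\lambda)$ and $e=\sum_j\lambda_js_je_j$. Then

$$E_p(\lambda)=|\Pi Y|^2+2\langle\Pi Y,e\rangle+\Big(|e|^2-\sum_{i,j}\lambda_i\lambda_js_is_jG_{ij}\Big).$$

The first term differs from $|Y|^2$ by at most $\alpha|Y|^2$. The other two have absolute values at most $2\sqrt2\,\alpha|Y|M$ and $\alpha M^2$. This proves (5).

*All frames at once.* Given a frame, form its offsets $(x_j-p_j)/s_j$. Round each coordinate toward zero to a multiple of $\alpha/(C\sqrt d)$, and call the result $V$. Each offset stays in $B$ and moves by at most $\alpha/C$. There are at most $(3C\sqrt d/\alpha)^{d(q+1)}$ possible results.

Draw $J$ independent hash functions. For a fixed pair $(\sigma,V)$, the probability that at most half of them are good is at most $e^{-J/8}$. By a union bound, some $J=\tilde O(1)$ makes more than half good for every pair, with probability at least $1-\beta$. Assume this event.

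Consider a frame at scale $r$ and a hash function that is good for its pair $(\sigma,V)$. Abbreviate $\delta_r=\delta_r(x(\lambda),p)$. Condition (3) says that $M(\lambda)\le\delta_r$. The rounding of the offsets thus gives

$$|Y_p(\lambda)-(x(\lambda)-p)|\le\alpha\delta_r,\qquad |Y_p(\lambda)|\le2\delta_r .$$

Together with (5), this yields

$$\big|E_p(\lambda)-|x(\lambda)-p|^2\big|\le15\alpha\delta_r^2+3\alpha\delta_r^2\le\frac\varepsilon6\,\delta_r^2 .$$

So the slice defined by $Q_p=E_p+r^2$ satisfies $Q_p(\lambda)\approx_{\varepsilon/3}\delta_r^2$ for all $p$ and $\lambda$.

*Choosing a slice.* List the decoded slice for every $r$, $\sigma$, hash function and code. Call two slices *compatible* if $Q_p\approx_{2\varepsilon/3}Q'_p$ on $\Lambda$ for all $p$. This amounts to the nonnegativity of $2n$ quadratic polynomials, which linear algebra decides. Tabulate compatibility for all pairs with the same $r$ and $\sigma$. The tables have at most $(L+1)(n(L+4))^{q+1}(JZ)^2$ entries, so the construction is within (2).

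A search computes the $J$ codes. Using $J^2$ lookups, it selects a slice that is compatible with the slices of more than $J/2$ hash functions. The good functions give pairwise compatible slices, so such a slice exists. The selected slice is compatible with at least one good slice. It therefore fits with accuracy $2\varepsilon/3+\varepsilon/3=\varepsilon$. □

### 2 Proof of Theorem 2

Set $n'=\lfloor n/(q+1)\rfloor$, $t=\lfloor1/(16\varepsilon^2)\rfloor$ and $a=\sqrt\varepsilon/2$. Take orthonormal vectors $c_j$ and $u_{j,i}$, for $0\le j\le q$ and $1\le i\le n'$. The samples are

$$p_{j,i}=c_j/2+a\,u_{j,i},$$

with arbitrary further samples to bring their number to $n$.

For subsets $T_0,\dots,T_q\subseteq\{1,\dots,n'\}$ of size $t$, put $v_j=t^{-1/2}\sum_{i\in T_j}u_{j,i}$. Let $F$ be the flat through the points $x_j=c_j/2+av_j\in B$. We show that any slice fitting a basis of $F$ determines all the sets $T_j$.

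Fix $p=p_{j,i}$ and let $b=|v_j-u_{j,i}|$. If $i\notin T_j$, then $b^2=2$. If $i\in T_j$, then $b^2=2-2/\sqrt t\le2-8\varepsilon$. Every point of $F$ has the form $x=x_j+\sum_l\nu_lx_l$ with $\sum_l\nu_l=0$, and

$$|x-p|^2=\frac{|\nu|^2}{4}+a^2\Big|v_j-u_{j,i}+\sum_l\nu_lv_l\Big|^2 .$$

Since $|\sum_l\nu_lv_l|=|\nu|$, the triangle and Cauchy–Schwarz inequalities give $ab\le\sqrt{1+4a^2}\,|x-p|$. Also $|x_j-p|=ab$. Hence

$$e^{-\varepsilon}a^2b^2\le\operatorname{dist}(p,F)^2\le a^2b^2 .$$

If $Q$ fits any basis of $F$ at scale $\eta$, then $\min Q_p\approx_\varepsilon\operatorname{dist}(p,F)^2+\eta^2$. Using $\eta^2\le\varepsilon a^2$, we obtain

$$\begin{aligned}\min Q_p&\ge2a^2e^{-2\varepsilon}&&\text{if }i\notin T_j,\\\min Q_p&\le2a^2e^{\varepsilon}(1-7\varepsilon/2)\le2a^2e^{-5\varepsilon/2}&&\text{if }i\in T_j.\end{aligned}$$

So $Q$ determines $T_0,\dots,T_q$, and an atlas needs at least $\binom{n'}{t}^{q+1}\ge(n'/t)^{t(q+1)}$ slices. The hypotheses give $n'/t\ge\sqrt n$ and $t\ge1/(32\varepsilon^2)$. The stated bound follows. □
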